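# On the Number of Oracle Calls in Kernelization

Claude

*Autonomous unpublished manuscript*

## Abstract

Molter and Zehavi introduced $\mathsf{P}^{\mathsf{NP}}$-kernels, which may query a SAT oracle during preprocessing, and proposed to study kernels that make few queries. We give a method for proving that a problem with a polynomial $\mathsf{P}^{\mathsf{NP}}$-kernel has none with few queries. Our lower bounds concern deterministic algorithms with yes/no oracles and assume $\Pi_2^{\mathsf P}\not\subseteq\Sigma_2^{\mathsf P}/\mathsf{poly}$, as theirs do.

First, every single query counts. For every polynomially bounded, polynomial-time computable $q\ge1$, a fragment of $\exists\forall$-Satisfiability has a polynomial kernel with $q(k)$ parallel queries, but none with $q(k)-1$ adaptive queries.

Second, the kernel of Molter and Zehavi for Discovery Vertex Cover Reconfiguration (with sequence length in binary) spends one query on each of the $\binom n2$ vertex pairs. We show that, for every $\varepsilon>0$, no polynomial kernel manages with $\binom n2-n^{1+\varepsilon}$ queries. This persists for $\Sigma_i^{\mathsf P}$-oracles unless $\Pi_{i+1}^{\mathsf P}\subseteq\Sigma_{i+1}^{\mathsf P}/\mathsf{poly}$. In terms of the cover size $k$, the optimal number of queries of a polynomial kernel and the optimal kernel size in bits are both $\Theta(k^2)$. The main tool is a direct product theorem for instance compression.

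## 1 Introduction

Kernelization studies preprocessing with a guarantee: in polynomial time, an instance must be replaced by an equivalent one whose size is bounded in terms of a parameter [13]. For problems beyond NP, Molter and Zehavi [20] proposed to let the preprocessing consult a SAT-solver. They called the result a *$\mathsf{P}^{\mathsf{NP}}$-kernel*. They found polynomial $\mathsf{P}^{\mathsf{NP}}$-kernels for several problems, and ruled them out for others under the assumption $\Pi_2^{\mathsf P}\not\subseteq\Sigma_2^{\mathsf P}/\mathsf{poly}$.

Their most general positive result concerns *discovery problems*. Here each pair of vertices carries a formula, and the pair is an edge exactly when the formula is satisfiable. Their algorithm decides all $\binom n2$ formulas and then runs an ordinary kernelization. Since solver calls are expensive, they name kernels with constantly or logarithmically many queries as a direction for future work. They also suggest considering stronger oracles.

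**How Many Queries Does a Kernel Need?** One may well hope for large savings. Binary search finds the *number* of edges with $O(\log n)$ queries, and given this number, a single query can guess and verify the whole graph. This is the census technique [16]. It solves the discovery version of every graph problem in NP with $O(\log n)$ queries. Moreover, a kernel need not solve anything, and its output may have $n^{100}$ bits. The framework of [20] cannot say whether such savings are possible, because it applies only to problems with no polynomial $\mathsf{P}^{\mathsf{NP}}$-kernel at all.

We identify an obstruction. Suppose that an instance contains $m$ long formulas and a short but very hard part, and that the hard part determines which one formula matters. The oracle can decide the formulas, but cannot tell which one matters. Whoever solves the kernel can tell which one matters, but the formulas are too long to be passed on. This resembles the Index problem of one-way communication complexity, which costs $m$ bits. We prove that it costs $m$ queries.

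**Our Contributions.** We introduce *Index-cross-compositions* and show that they give exact lower bounds on the number of queries (Section 4). Throughout, algorithms are deterministic and oracles answer yes or no. Unless stated otherwise, the lower bounds assume $\Pi_2^{\mathsf P}\not\subseteq\Sigma_2^{\mathsf P}/\mathsf{poly}$. They allow adaptive queries and outputs of any polynomial size.

- **Satisfiability.** For every polynomially bounded, polynomial-time computable $q\ge 1$, there is a fragment of $\exists\forall$-Satisfiability for which a polynomial kernel needs exactly $q(k)$ queries. Thus polynomial kernels form a strict hierarchy by number of queries (Theorem 6).

- **Discovery Vertex Cover Reconfiguration.** With the sequence length in binary, no polynomial kernel manages with $\binom n2-n^{1+\varepsilon}$ queries, for any $\varepsilon>0$. Hence the query count of [20] is optimal up to lower-order terms. The same bound holds for the number of output bits, and with the cover size $k$ in place of $n$. It also holds for $\Sigma_i^{\mathsf P}$-oracles, unless $\Pi_{i+1}^{\mathsf P}\subseteq\Sigma_{i+1}^{\mathsf P}/\mathsf{poly}$ (Theorem 7). Conversely, $O(k^2)$ queries yield a kernel with $O(k^2)$ bits, and three queries yield one of size $O(4^k)$ (Theorem 9).

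- **General Discovery Problems.** In the meta-theorem of [20], not even one of the $\binom n2$ queries can be saved in general (Theorem 10).

Theorem 9 uses an oracle-free kernel with $2k$ vertices for Vertex Cover Reconfiguration. This improves the quadratic bound of Mouawad et al. [21]. It also applies to token jumping, where Bousquet and Cranston [6] list the existence of a linear kernel as open.

**Related Work on Compression and Bounded Queries.** Kernelization lower bounds go back to Fortnow and Santhanam [14]; see [3] for cross-compositions and [9] for lower bounds on polynomial sizes. We borrow from Drucker [11] (see also Dell [8]) the ideas of hiding a yes-instance at a random position and of using the minimax theorem. Fomin and Golovach [12] recently weakened the classical assumption to $\mathsf{NP}\ne\mathsf{coNP}$. They use the equality of two compressed strings as a certificate, and so do we. These works do not bound the number of queries to an NP-oracle.

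For decision problems, Kadin [17] showed that each of constantly many SAT queries adds power unless the polynomial hierarchy collapses. Amir, Beigel, and Gasarch [1] proved such a statement for functions and up to logarithmically many queries. The closest relative of our main tool is Drucker's direct product theorem [10], which also handles exponentially small probabilities by nondeterministic reductions. In [1, 10], an efficient algorithm must itself produce the answers. In our setting it only has to produce a short string that determines them.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. For a language $H$ and a tuple $z=(z_1,\dots,z_r)$ of strings, $\chi_H(z)\in\{0,1\}^r$ has a one in position $p$ exactly if $z_p\in H$. Strings that do not encode a formula count as unsatisfiable. See [2, 13] for standard notions.

**Advice Classes.** A *$\Sigma_i$-circuit* is a Boolean circuit $C(x,u_1,\dots,u_i)$. It accepts $x$ if $\exists u_1\forall u_2\cdots\,C(x,u_1,\dots,u_i)=1$. A language is in $\Sigma_i^{\mathsf P}/\mathsf{poly}$ if and only if it has $\Sigma_i$-circuits of polynomial size. Fixing input bits does not increase the size. A monotone threshold of $\Sigma_i$-circuits has a $\Sigma_i$-circuit of size polynomial in their total size. For a distribution $D$, we write $D(C)$ for the probability that $C$ accepts a sample from $D$.

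**Counting and Conditioning.** The first lemma is the Goldwasser–Sipser lower bound protocol, with its coins fixed after amplification.

**Lemma 1** ([15]; see also [4])**.** *Let $E(x,w)$ be a circuit, $\theta>0$, and $0<\delta<1$. Let $\#E(x)$ be the number of $w$ with $E(x,w)=1$. Some $\Sigma_1$-circuit of size $\mathrm{poly}(|E|,1/\delta)$ accepts all $x$ with $\#E(x)\ge\theta$ and rejects all $x$ with $\#E(x)<(1-\delta)\theta$.*

The second follows from Pinsker's inequality and the superadditivity of relative entropy with respect to a product distribution.

**Lemma 2** (see [22])**.** *Let $e_1,\dots,e_t$ be independent random variables and $Z$ an event of probability $\pi>0$. Let $\Delta_h$ be the total variation distance between the distribution of $e_h$ and its distribution conditioned on $Z$. Then $\sum_h2\Delta_h^2\le\ln(1/\pi)$.*

## 3 Oracle Kernels with Few Queries

We prove our lower bounds for the following notion.

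> **Polynomial $\Sigma_i$-compression.** A *polynomial $\Sigma_i$-compression* of a parameterized problem $P$ is a deterministic polynomial-time algorithm with an oracle in $\Sigma_i^{\mathsf P}$. It maps each instance $(x,k)$ to a string $y$ of length $\mathrm{poly}(k)$ such that $(x,k)\in P$ if and only if $y\in R$. Here $R$ is an arbitrary fixed language.

A polynomial $\mathsf{P}^{\mathsf{NP}}$-kernel [20] is a polynomial $\Sigma_1$-compression whose output is an instance of $P$ with parameter $\mathrm{poly}(k)$. An algorithm *makes $q(k)$ queries* if it asks at most $q(k)$ queries on every instance with parameter $k$. Queries may be adaptive and of any polynomial length.

## 4 Query Lower Bounds

The following definition formalizes the obstruction from the introduction. Let $r,m\colon\mathbb N\to\mathbb N$ be polynomially bounded.

> **Index-cross-composition.** An *Index-cross-composition of width $m$* from a language $H$ into a parameterized problem $P$ is a polynomial-time algorithm. It receives strings $z_1,\dots,z_{r(s)}$ of length $s$ and Satisfiability instances $\varphi_1,\dots,\varphi_{m(s)}$ of arbitrary length, and outputs an instance $(x,k)$ of $P$. For all sufficiently large $s$ we require $r(s),m(s)\ge1$ and:
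>
> 1. $k\le\mathrm{poly}(s)$.
> 2. There are vectors $c_1,\dots,c_{m(s)}\in\{0,1\}^{r(s)}$, depending only on $s$, with the following property. Whenever $\chi_H(z)=c_j$, the instance $(x,k)$ is a yes-instance if and only if $\varphi_j$ is unsatisfiable.
>
> We call $(x,k)$ a *composed instance of order $s$*.

**Theorem 3.** *Let $i\ge1$, and suppose that a $\Sigma_{i+1}^{\mathsf P}$-complete language $H$ has an Index-cross-composition of width $m$ into $P$. Let $A$ be a polynomial $\Sigma_i$-compression of $P$. Unless $\Pi_{i+1}^{\mathsf P}\subseteq\Sigma_{i+1}^{\mathsf P}/\mathsf{poly}$, both of the following hold.*

*(a) For infinitely many $s$, the algorithm $A$ asks at least $m(s)$ queries on some composed instance of order $s$.*

*(b) For infinitely many $s$, it outputs at least $m(s)$ bits on some composed instance of order $s$.*

The core of the proof is a direct product theorem. Let $L\subseteq\{0,1\}^\sigma$ and let $X$ be a matrix with $m$ rows and entries in $\{0,1\}^\sigma$. The *pattern* of $X$ is the vector $b\in\{0,1\}^m$ in which $b_j=1$ exactly if row $j$ has an entry in $L$. The next statement says that $m-1$ arbitrary help bits do not suffice to compress $X$ while preserving its pattern.

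**Proposition 4.** *Let $L\subseteq\{0,1\}^\sigma$, let $m,\lambda\ge1$, and put $t=(24m)^4(\lambda+2m)$. Let $f$ and $B_a$, for $a\in\{0,1\}^{m-1}$, map $m\times t$ matrices over $\{0,1\}^\sigma$ to $\{0,1\}^\lambda$. Suppose that:*

1. *each $B_a$ has a circuit of size at most $K_0$;*
2. *for every $X$ there is an $a$ with $f(X)=B_a(X)$;*
3. *if $f(X)=f(X')$, then $X$ and $X'$ have the same pattern.*

*Then $\{0,1\}^\sigma\setminus L$ has a $\Sigma_1$-circuit of size $\mathrm{poly}(K_0,\sigma,m,\lambda)$.*

Guessing $a$ succeeds only with probability $2^{-(m-1)}$, so inverse-polynomial additive errors are far too large for us. We show instead that planting a yes-instance nearly preserves the probability of each output *multiplicatively*. We need the following standard consequence of the minimax theorem.

**Lemma 5.** *Let $L\subseteq\{0,1\}^s$, let $\bar L$ be its complement in $\{0,1\}^s$, and let $i,K\ge1$ be integers. At least one of the following holds.*

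1. *$\bar L$ has a $\Sigma_i$-circuit of size $\mathrm{poly}(s,K)$.*
2. *There are distributions $D_0$ on $\bar L$ and $D_1$ on $L$ such that $D_1(C)\ge D_0(C)-1/K$ for all $\Sigma_i$-circuits $C$ of size at most $K$.*

*Proof.* If $L$ or $\bar L$ is empty, the first statement is trivial. Otherwise, consider the zero-sum game in which one player picks $(x_0,x_1)\in\bar L\times L$ and the other picks a $\Sigma_i$-circuit $C$ of size at most $K$. The payoff is $[C\text{ accepts }x_0]-[C\text{ accepts }x_1]$.

Suppose that the second statement fails. By the minimax theorem, some distribution on circuits has expected payoff at least $1/K$ against every pair. So for some $\theta$, a random circuit accepts each $x_0\in\bar L$ with probability at least $\theta+1/(2K)$, and each $x_1\in L$ with probability at most $\theta-1/(2K)$.

Sample $2(s+2)K^2$ circuits and accept if more than a $\theta$-fraction of them accept. By Hoeffding's inequality, each input is misclassified with probability at most $2e^{-(s+2)}<2^{-s}$. Hence some sample is correct on all inputs. ∎

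*Proof of Proposition 4.* Put
$$\delta=\frac1{24m},\qquad \eta=\frac{2^{-\lambda}}{4m},\qquad d=\delta^{-2}(2m+\lambda+\sigma+mt).$$
A *fiber* is a set $Z=\{X: B_a(X)=y\}$. There are at most $2^{m-1+\lambda}$ fibers.

**Step 1: The distributions.** Suppose that every position $(j,h)\in[m]\times[t]$ has two lists $U_{j,h}$ and $Y_{j,h}$, each consisting of $d$ strings of length $\sigma$. For $b\in\{0,1\}^m$, define a distribution $\mu_b$ on matrices as follows. Choose all $e_{j,h}\in[d]$ and $h_j\in[t]$ independently and uniformly. Entry $(j,h)$ is $Y_{j,h}[e_{j,h}]$ if $b_j=1$ and $h=h_j$. Otherwise it is $U_{j,h}[e_{j,h}]$.

For a position $(j,h)$, a vector $b$ with $b_j=0$, and a fiber $Z$, let
$$g(x)=g_{j,h,b,Z}(x)=\Pr_{X\sim\mu_b}\big[X\text{ with entry }(j,h)\text{ replaced by }x\text{ lies in }Z\big].$$
The function $g$ does not depend on the two lists at position $(j,h)$.

Whatever the lists are, $g(x)=\#E(x)/(d^{mt}t^m)$ for a circuit $E$ of size $\mathrm{poly}(K_0,\sigma,m,\lambda)$ that has the lists hardwired. By Lemma 1, for each $\theta>0$ some $\Sigma_1$-circuit of size at most $K$ accepts $\{g\ge\theta\}$ and rejects $\{g<(1-\delta)\theta\}$. Here $K=\mathrm{poly}(K_0,\sigma,m,\lambda)$ is an integer that does not depend on the lists, and we take $K\ge1/\delta$.

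Apply Lemma 5 to $L$ with $i=1$ and this $K$. In its first case we are done, so assume the second. We derive a contradiction. For every choice of lists, every $g$, and every $\theta>0$, we have
$$D_1\big(g\ge(1-\delta)\theta\big)\ \ge\ D_0(g\ge\theta)-\delta.\tag{1}$$

Now fill all lists $U_{j,h}$ with independent samples from $D_0$, and all lists $Y_{j,h}$ with independent samples from $D_1$. Fix a position and condition on the lists at all other positions. This fixes the functions $g$ of that position. Each of them takes at most $2^\sigma$ values, so together they define at most $2^{2m-1+\lambda+\sigma}$ nonempty sets of the form $\{g\ge\theta\}$.

Call the position *bad* if the frequency of one of these sets in $U_{j,h}$ or $Y_{j,h}$ differs by more than $\delta$ from its probability under $D_0$ or $D_1$, respectively. By Hoeffding's inequality, the probability that some position is bad is at most
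$$mt\cdot2^{2m-1+\lambda+\sigma}\cdot4e^{-2d\delta^2}<1.$$
Fix lists with no bad position. Every matrix in the support of $\mu_b$ then has pattern $b$. By (1), for all $g=g_{j,h,b,Z}$, all $\theta>0$, and uniform $e\in[d]$,
$$\Pr_e\big[g(Y_{j,h}[e])\ge(1-\delta)\theta\big]\ \ge\ \Pr_e\big[g(U_{j,h}[e])\ge\theta\big]-3\delta.\tag{2}$$

**Step 2: Planting one yes-instance.** Let $b_j=0$, and let $b'$ arise from $b$ by setting bit $j$ to one. We claim that every fiber $Z$ satisfies
$$\mu_{b'}(Z)\ \ge\ (1-6\delta)\,\mu_b(Z)-\eta.\tag{3}$$
Put $\pi=\mu_b(Z)$. We may assume $\pi\ge\eta$, and then $\ln(1/\pi)\le\lambda+2m=\delta^4t$. Write $g_h=g_{j,h,b,Z}$. Let $\alpha_h$ be the fraction of $e\in[d]$ with $g_h(U_{j,h}[e])<(1-\delta)\pi$.

Under $\mu_b$ conditioned on $X\in Z$, the index $e_{j,h}$ equals $e$ with probability $g_h(U_{j,h}[e])/(d\pi)$. Thus the conditioning changes the distribution of $e_{j,h}$ by $\Delta_h\ge\delta\alpha_h$ in total variation. Lemma 2 and the Cauchy–Schwarz inequality give $\frac1t\sum_h\Delta_h\le\delta^2$. Hence $\frac1t\sum_h\alpha_h\le\delta$.

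Using (2) with $\theta=(1-\delta)\pi$, we obtain
$$\mu_{b'}(Z)=\frac1t\sum_{h}\mathbb E_e\big[g_h(Y_{j,h}[e])\big]\ \ge\ (1-\delta)^2\pi\cdot\frac1t\sum_h(1-\alpha_h-3\delta)\ \ge\ (1-6\delta)\pi .$$
This proves (3).

**Step 3: Counting.** Let $\mathbf 1$ be the all-ones vector. We apply (3) at most $m$ times and use $(1-6\delta)^m\ge3/4$. For every $b$ and every fiber $Z$, this gives
$$\tfrac34\,\mu_b(Z)\le\mu_{\mathbf 1}(Z)+m\eta.$$
Let $\Omega_b$ be the set of values of $f$ on matrices with pattern $b$. By the third assumption, the sets $\Omega_b$ are pairwise disjoint. By the second, $\sum_a\sum_{y\in\Omega_b}\mu_b(B_a=y)\ge1$ for every $b$. Summing over $b$ yields
$$\tfrac34\cdot2^m\ \le\ \sum_a\sum_{y\in\{0,1\}^\lambda}\big(\mu_{\mathbf 1}(B_a=y)+m\eta\big)\ =\ 2^{m-1}\big(1+\tfrac14\big)\ =\ \tfrac58\cdot2^m,$$
a contradiction. ∎

We now derive the main result of this section.

*Proof of Theorem 3.* Suppose that (a) or (b) fails. Fix a sufficiently large $s$, and write $m=m(s)$ and $r=r(s)$. We show that $\bar H_s=\{0,1\}^s\setminus H$ has a $\Sigma_{i+1}$-circuit of size $\mathrm{poly}(s)$. This suffices, because the complement of $H$ is $\Pi_{i+1}^{\mathsf P}$-complete.

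**Step 1: Small circuits for unsatisfiability suffice.** Membership in $\bar H_s$ is expressed by $i+1$ alternating quantifier blocks, starting with $\forall$, in front of a polynomial-time predicate. Fix the input and the first $i$ blocks. By the Cook–Levin theorem and padding, the remaining statement says that an efficiently computable formula of length exactly $\sigma=\mathrm{poly}(s)$ is satisfiable, or that it is unsatisfiable.

Let $L$ be the set of satisfiable formulas of length $\sigma$. If $\bar L$ has a $\Sigma_1$-circuit of size $\mathrm{poly}(s)$, then we can replace the last block by one of the opposite type, which merges with the block before it. This gives the desired circuit for $\bar H_s$.

**Step 2: Collisions.** Choose $\lambda=\mathrm{poly}(s)$ larger than the output length of $A$ on all composed instances of order $s$. This is possible because their parameter is at most $\mathrm{poly}(s)$, however long the formulas are. Pad outputs to length $\lambda$ by appending $10\cdots0$. Let $t$ be as in Proposition 4.

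For an $m\times t$ matrix $X$ over $\{0,1\}^\sigma$, compute in polynomial time formulas $\varphi_1(X),\dots,\varphi_m(X)$ such that $\varphi_j(X)$ is satisfiable if and only if row $j$ has an entry in $L$. For $z\in(\{0,1\}^s)^r$, let $f_z(X)$ be the padded output of $A$ on the composition of $z$ and these formulas.

We say that $z$ *collides at $j$* if there are $X,X'$ with $f_z(X)=f_z(X')$ whose patterns differ in bit $j$. Suppose that some $z$ collides nowhere.

- If (a) fails, let $B_a(X)$ simulate the computation of $f_z(X)$, answering the queries by the bits of $a\in\{0,1\}^{m-1}$ in order. If the simulation exceeds the bound on time, queries, or output length, let $B_a(X)=0^\lambda$. Each $B_a$ has a circuit of size $\mathrm{poly}(s)$, and the true oracle answers give an $a$ with $B_a(X)=f_z(X)$. By Proposition 4 and Step 1, we are done.
- If (b) fails, then $f_z$ takes fewer than $2^m$ values, so some pattern does not occur. Hence $L$ or $\bar L$ is empty, and Step 1 applies again.

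We may therefore assume that every $z$ collides somewhere.

**Step 3: Collisions give a circuit.** Let $\Gamma_j$ be the set of tuples that collide at $j$. Membership in $\Gamma_j$ can be certified by guessing $X,X'$ and checking them in time $\mathrm{poly}(s)$ with a $\Sigma_i^{\mathsf P}$-oracle. So each $\Gamma_j$ has a $\Sigma_{i+1}$-circuit of size at most $K=\mathrm{poly}(s)$, where we take $K>mr$.

No $z\in\Gamma_j$ has $\chi_H(z)=c_j$. Otherwise the two composed instances would have different answers but the same compression.

Apply Lemma 5 to $H\cap\{0,1\}^s$, with $\Sigma_{i+1}$-circuits and this $K$. Suppose that its second case holds. The sets $\Gamma_j$ cover all tuples, so some $\Gamma_j$ has probability at least $1/m$ under $D_0^{\,r}$. Change the distribution of $z_p$ from $D_0$ to $D_1$ for each position $p$ in which $c_j$ has a one, one position at a time. Each change lowers the probability of $\Gamma_j$ by at most $1/K$, as we see by fixing the other coordinates.

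At the end, $\Gamma_j$ has probability at least $1/m-r/K>0$, although $\chi_H(z)=c_j$ always holds. This is a contradiction. Hence the first case of Lemma 5 holds, and it provides the circuit. ∎

## 5 Application to $\exists\forall$-Satisfiability

An instance of $\exists\forall$-DNF is a formula in disjunctive normal form whose variables are partitioned into existential and universal ones. It asks whether some assignment to the existential variables makes the formula a tautology. The problem is $\Sigma_2^{\mathsf P}$-complete [2].

One of the kernels in [20] removes, with a single query, a universal part that shares no variable with the rest of the formula. We consider several such parts, each attached to the rest through one variable. Let $q\colon\mathbb N\to\mathbb N\setminus\{0\}$ be polynomially bounded and computable in time $\mathrm{poly}(k)$.

> **$\exists\forall$-DNF$[q]$**
>
> *Input:* An integer $k$ in unary and an instance of $\exists\forall$-DNF, given as
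> $$\phi_0\vee(y_1\wedge\psi_1)\vee\dots\vee(y_{q(k)}\wedge\psi_{q(k)}).$$
> Here $\phi_0$ is a DNF with at most $k\cdot q(k)$ occurrences of literals, and the $y_j$ are universal variables. Each $\psi_j$ is a DNF in universal variables that occur nowhere else.
>
> *Question:* Is this a yes-instance of $\exists\forall$-DNF?

**Kernelization.** For the parameter $k$, we determine the number of queries exactly.

**Theorem 6.** *The problem $\exists\forall$-DNF$[q]$ admits a polynomial $\mathsf{P}^{\mathsf{NP}}$-kernel with $q(k)$ non-adaptive queries. Unless $\Pi_2^{\mathsf P}\subseteq\Sigma_2^{\mathsf P}/\mathsf{poly}$, it admits no polynomial $\Sigma_1$-compression that makes $q(k)-1$ queries for all sufficiently large $k$.*

*Proof.* For the kernel, ask for each $j$ whether $\psi_j$ is a tautology. Replace $\psi_j$ by $w_j\vee\neg w_j$ if it is, and by $w_j$ otherwise, where $w_j$ is a fresh universal variable. This preserves the answer, because the variables of $\psi_j$ are private. After we remove duplicate terms and rename variables, the instance has size $\mathrm{poly}(k)$.

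For the lower bound, we compose from $H=\exists\forall$-DNF with $k=2s$ and $r=m=q(2s)$. Let $\theta_j$ be the formula encoded by $z_j$, or the empty disjunction if $z_j$ is not a valid encoding. Make the variable sets of all $\theta_j$ and $\varphi_j$ disjoint. Write $\psi_j=\neg\varphi_j$ as a DNF in universal variables. With fresh universal variables $y_j$, output
$$\bigvee_{j=1}^m(\neg y_j\wedge\theta_j)\ \vee\ \bigvee_{j=1}^m(y_j\wedge\psi_j).$$
The first disjunction, written as a DNF, has at most $2sm=k\cdot q(k)$ occurrences of literals.

Parts with different indices share no variables. So the output is a yes-instance if and only if $(\neg y_j\wedge\theta_j)\vee(y_j\wedge\psi_j)$ is one for some $j$. This happens exactly if $z_j\in H$ and $\varphi_j$ is unsatisfiable. Taking $c_j$ to be the $j$th unit vector, we have an Index-cross-composition of width $q(2s)$. Theorem 3(a) completes the proof. ∎

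## 6 Application to Discovery Problems

Suppose that each pair $\{u,v\}$ of a vertex set $V$ carries a formula $I_{u,v}$. The *discovered graph* has an edge $\{u,v\}$ exactly if $I_{u,v}$ is satisfiable.

### 6.1 Discovery Vertex Cover Reconfiguration

The following problem is from [20]. We encode $\ell$ in binary, as its PSPACE-hardness requires.

> **Discovery Vertex Cover Reconfiguration**
>
> *Input:* A set $V$ of $n$ vertices, a formula $I_{u,v}$ for each pair, minimal vertex covers $S,T$ of the discovered graph $G$, and integers $k,\ell$.
>
> *Question:* Are there vertex covers $S=X_1,X_2,\dots,X_\ell=T$ of $G$, each of size at most $k$, such that consecutive ones differ in at most one vertex?

In *Vertex Cover Reconfiguration*, the graph is given explicitly.

**Parameterizations.** We consider the parameters $n$ and $k$. For $n$, deciding every formula gives a polynomial kernel with $\binom n2$ queries. This is optimal up to lower-order terms.

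**Theorem 7.** *Let $i\ge1$ and $\varepsilon>0$, and assume $\Pi_{i+1}^{\mathsf P}\not\subseteq\Sigma_{i+1}^{\mathsf P}/\mathsf{poly}$. Parameterize Discovery Vertex Cover Reconfiguration by $\kappa\in\{n,k\}$. Then no polynomial $\Sigma_i$-compression makes at most*
$$\binom\kappa2-\kappa^{1+\varepsilon}$$
*queries for all sufficiently large $\kappa$. Likewise, none outputs at most this many bits for all sufficiently large $\kappa$. The bound on bits also holds for Vertex Cover Reconfiguration.*

*Proof.* Let $H$ be $\Sigma_{i+1}^{\mathsf P}$-complete. We give an Index-cross-composition in which almost every vertex pair carries one of the formulas $\varphi_j$.

We use the following result of Bonsma and Cereceda [5]. Given a graph and two proper 4-colorings, it is PSPACE-complete to decide whether one can be transformed into the other by recoloring one vertex at a time while keeping the coloring proper. Hence each string $z_p$ of length $s$ can be mapped in polynomial time to a graph $G_p$ with proper 4-colorings $\alpha_p,\beta_p$ such that $\beta_p$ is reachable from $\alpha_p$ if and only if $z_p\in H$. The graph $G_p$ has at most $\nu=\mathrm{poly}(s)$ vertices.

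**Addresses.** Let $\gamma=\lceil c\log_2 s\rceil+2$, for an integer constant $c$ to be chosen later. Put
$$W=\{0,1\}^\gamma,\qquad N=|W|,\qquad r=4\gamma^2,\qquad m=\binom N2.$$
Identify $[r]$ with $[\gamma]^2\times\{0,1\}^2$. For $w\in W$, let $F_w=\{(a,b,w_a,w_b):a,b\in[\gamma]\}$. These sets form a cover-free family in the sense of [19]. More precisely,
$$|F_w\setminus(F_u\cup F_v)|\ge2\quad\text{whenever }w\notin\{u,v\}.\tag{4}$$
To see this, choose $a,b$ with $w_a\ne u_a$ and $w_b\ne v_b$. If $a\ne b$, take the elements of $F_w$ that start with $(a,b)$ and $(b,a)$. If $a=b$, take the $\gamma\ge2$ elements that start with $a$.

We index the $m$ formulas by the pairs $\{u,v\}\subseteq W$. Let $c_{u,v}$ be the indicator vector of $F_u\cup F_v$.

**Switches.** For each $p\in[r]$, every vertex of $G_p$ is a *switch* whose possible values are the four colors. We add one more switch, *lock $p$*, with the values *closed* and *open*. There are two kinds of *conflicts*:

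- Equal colors at adjacent vertices of $G_p$ conflict.
- The value *open* of lock $p$ conflicts, at every vertex $x$ of $G_p$, with each color other than $\beta_p(x)$.

The *initial assignment* uses the colorings $\alpha_p$ and closes all locks. An assignment is *reachable* if it can be obtained from the initial one by changing one switch at a time without ever creating a conflict. A reachable assignment can have lock $p$ open only if $z_p\in H$. Conversely, some reachable assignment opens all locks $p$ with $z_p\in H$. Let $M$ be the number of switches.

**The instance.** The discovered graph has three parts.

- For each switch and each of its values, there is a *bag* of three pairwise non-adjacent vertices. Two bags are completely joined if they belong to the same switch or if their values conflict.
- There is a complete bipartite component with sides $Q,Q'$ of five vertices each.
- Each $w\in W$ is a vertex, adjacent to the whole *closed* bag of lock $p$ for every $p\in F_w$. For distinct $u,v\in W$, we set $I_{u,v}=\varphi_{u,v}$.

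All other pairs receive constant formulas that produce exactly the edges described.

Let $J_0$ be the union of the bags of the initial assignment. The sets $J_0\cup Q$ and $J_0\cup Q'$ are maximal independent sets, whatever the edges inside $W$ are. Let $S$ and $T$ be their complements, which are therefore minimal vertex covers. Set $k=n-(3M+2)$ and $\ell=2^n$.

Cycles can be removed from a sequence and sets can be repeated, so $\ell$ imposes no restriction. We pass to complements and think of the elements of an independent set as tokens. The question is whether $J_0\cup Q$ can be transformed into $J_0\cup Q'$ by adding and removing single tokens, always keeping an independent set of size at least $3M+2$.

Assume that $\chi_H(z)=c_{u,v}$. We show that this is possible if and only if $\varphi_{u,v}$ is unsatisfiable.

$(\Rightarrow)$: Consider such a transformation. Call a switch *empty* if none of its bags holds a token. The tokens of a non-empty switch lie in a single bag. Hence an independent set $J$ with $e$ empty switches satisfies
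$$|J|\le3(M-e)+|J\cap(Q\cup Q')|+|J\cap W|,\tag{5}$$
and the middle term is at most five. In particular, $|J|\ge3M+2$ and $|J\cap W|\le2$ imply $e\le1$.

We prove by induction that every set $J$ in the transformation has two properties:

1. $J\cap W\subseteq\{u,v\}$.
2. For some reachable assignment $\tau$, all tokens in bags lie in bags chosen by $\tau$.

Both hold at the start. Removing a token preserves them. So does adding a token to $Q\cup Q'$ or to a non-empty switch. Two cases remain.

Suppose that a token is added to an empty switch. By (5), this was the only empty switch. The new set therefore determines a complete assignment. It is conflict-free by independence, and it agrees with $\tau$ on all other switches. Hence it is reachable.

Suppose that a token is added on some $w\in W\setminus\{u,v\}$. By (4), there are two indices $p\in F_w$ with $z_p\notin H$. Both of these locks are closed in $\tau$. Their closed bags are adjacent to $w$ and thus hold no token. So two switches were empty, contradicting (5). This completes the induction.

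Consider the first set $J$ with no token in $Q$. The preceding set had a token in $Q$, so $J$ has no token in $Q'$ either. By (5), $|J\cap W|\ge2$. Thus $u,v\in J$, so $u$ and $v$ are non-adjacent and $\varphi_{u,v}$ is unsatisfiable.

$(\Leftarrow)$: We start with $3M+5$ tokens. A switch can be changed by removing three tokens and then adding three. In this way, open all locks in $F_u\cup F_v$. Now add $u$ and $v$, which are non-adjacent. Remove $Q$, add $Q'$, and remove $u$ and $v$. Finally, undo the changes of the switches. At least $3M+2$ tokens are present throughout.

**The bound.** At most $r(12\nu+6)+10$ vertices lie outside $W$. Choose $c$ so that this is at most $N^\varepsilon$ for all large $s$. At least $6M+10$ vertices lie outside $W$, so
$$N\le k\le n\le N+N^\varepsilon.$$
We thus have an Index-cross-composition of width $m$ for both parameters. For $\kappa\in\{n,k\}$,
$$\binom\kappa2-m=\frac{(\kappa-N)(\kappa+N-1)}2<\kappa^{1+\varepsilon}.$$
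Theorem 3 now gives both bounds. The last statement follows because the oracle can be used to make the graph explicit before compressing it. ∎

**Kernelization.** For the parameter $k$, the number of queries in [20] is not bounded by any function of $k$. We show that $O(k^2)$ queries suffice. The first step needs no oracle and applies the crown reduction [7] to the vertices outside both covers.

**Lemma 8.** *Given a graph $G=(V,E)$ with vertex covers $S,T$, one can find in polynomial time a set $V'\supseteq S\cup T$ of size at most $|S|+|T|$ with the following properties. For all $k$ and $\ell$, the reconfiguration question has the same answer in $G$ and in $G[V']$. If $S$ and $T$ are minimal in $G$, then they are minimal in $G[V']$.*

*Proof.* Put $C=S\cap T$ and $R=V\setminus(S\cup T)$. All neighbors of $R$ lie in $C$. Take a maximum matching between $C$ and $R$, and let $R_0$ be the set of matched vertices of $R$. Put $V'=S\cup T\cup R_0$. Then $|V'|\le|S\cup T|+|C|=|S|+|T|$.

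A reconfiguration sequence in $G$ restricts to one in $G[V']$. For the converse, let $C^*$ be the set of vertices of $C$ that are reachable from $R\setminus R_0$ by alternating paths. Since the matching is maximum, they are all matched. Let $R^*$ be the set of their partners. All neighbors of $R^*\cup(R\setminus R_0)$ lie in $C^*$.

For a vertex cover $X$ of $G[V']$, the set $\hat X=(X\setminus R^*)\cup C^*$ is therefore a vertex cover of $G$. The set $X$ meets every matching edge between $C^*$ and $R^*$, so $|\hat X|\le|X|$. The map $X\mapsto\hat X$ fixes $S$ and $T$ and does not increase symmetric differences. Hence it lifts sequences from $G[V']$ to $G$.

Finally, let $S$ be minimal and $x\in S$. Then $x$ has a neighbor outside $S$. If this neighbor is not in $V'$, then $x\in C^*$, and the partner of $x$ lies in $V'\setminus S$. So $S$ remains minimal, and the same argument applies to $T$. ∎

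Two vertex covers of size $k$ are connected by token jumps if and only if they are connected by additions and removals through covers of size at most $k+1$ [18, Theorem 1, applied to complements]. So Lemma 8 also gives a kernel with $2k$ vertices for token jumping.

**Theorem 9.** *Discovery Vertex Cover Reconfiguration parameterized by $k\ge1$ admits a $\mathsf{P}^{\mathsf{NP}}$-kernel with at most $2k$ vertices and $O(k^2)$ bits that makes $O(k^2)$ queries. It also admits a $\mathsf{P}^{\mathsf{NP}}$-kernel of size $O(4^k)$ that makes three queries.*

*Proof.* Let $I$ be the input. One query checks that $S$ and $T$ are vertex covers, and another checks that they are minimal. We may assume $|S|,|T|\le k\le n$. By Lemma 8, we may replace $\ell$ by $\min\{\ell,4^k\}$.

Suppose first that $4^k\le|I|$. Ask whether there is a set $E'$ of pairs, all with satisfiable formulas, such that no valid sequence exists in the graph $(V,E')$. This is an NP question. Indeed, Lemma 8 followed by breadth-first search checks a given $E'$ in time $\mathrm{poly}(4^k,|I|)$. Deleting edges preserves valid sequences, so the oracle says yes exactly if $I$ is a no-instance. We output a trivial equivalent instance.

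Now suppose that $|I|<4^k$. Outputting $I$ proves the second statement. For the first, we use the census technique [16]. Determine the number $e$ of edges of $G$ by binary search, with $O(\log n)=O(k)$ queries. The only set of $e$ pairs with satisfiable formulas is $E(G)$.

Lemma 8 produces an instance with at most $2k$ vertices, which has a fixed-length encoding with $O(k^2)$ bits. Each of these bits can be found with one NP query: guess $e$ pairs with satisfying assignments, run Lemma 8, and inspect the bit. We output the resulting instance with constant formulas. ∎

Together, Theorems 7 and 9 determine both resources for the parameter $k$ up to constant factors, unless $\Pi_2^{\mathsf P}\subseteq\Sigma_2^{\mathsf P}/\mathsf{poly}$. In particular, allowing a larger polynomial size does not reduce the order of the number of queries.

### 6.2 General Discovery Problems

In [20], a *graph problem* is one whose input contains a graph and has size polynomial in the size of that graph. The meta-theorem there turns a polynomial kernel for a graph problem into a polynomial $\mathsf{P}^{\mathsf{NP}}$-kernel for its discovery version, using $\binom n2$ queries. This number is exactly optimal.

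**Theorem 10.** *There is a graph problem in $\Sigma_2^{\mathsf P}$, with a polynomial kernel for the number $n$ of vertices, that has the following property. Unless $\Pi_2^{\mathsf P}\subseteq\Sigma_2^{\mathsf P}/\mathsf{poly}$, its discovery version has no polynomial $\Sigma_1$-compression that makes $\binom n2-1$ queries for all sufficiently large $n$.*

*Proof.* The input is a graph on $[n]$ together with a string $z_{u,v}$ of length $n$ for each pair of vertices. The question is whether $z_{u,v}$ is a yes-instance of $\exists\forall$-DNF for some non-adjacent pair. The problem lies in $\Sigma_2^{\mathsf P}$, and every instance is its own polynomial kernel.

For the discovery version, put $n=s$ and $r=m=\binom s2$, and set $I_{u,v}=\varphi_{u,v}$. With the unit vectors as the $c_j$, this is an Index-cross-composition of width $\binom s2$ from $\exists\forall$-DNF. The claim follows from Theorem 3(a). ∎

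## 7 Conclusion and Future Work

Under the assumption used in [20], the number of oracle queries of a polynomial kernel can be determined exactly for some problems, and up to lower-order terms for Discovery Vertex Cover Reconfiguration parameterized by $n$. In particular, constantly or logarithmically many queries do not suffice for that problem.

Our bounds count yes/no answers, and this restriction is necessary. If the solver also returns a satisfying assignment, then binary search for the number of edges reveals the whole graph in $O(\log n)$ calls. In that model, the relevant resource is the total number of bits read from the solver.

Three questions remain. What is the best constant in front of $k^2$ for the number of queries? Can randomized kernels for Discovery Vertex Cover Reconfiguration save a constant fraction of the queries? And can our assumption be weakened to $\Sigma_2^{\mathsf P}\ne\Pi_2^{\mathsf P}$, in the spirit of [12]?
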